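# On the Gap to the Endpoint Bound Above the Critical Rate for Flat Classical-Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joudeh and Tan identified the critical rate above capacity, beyond which the best probability of correct decoding with $M$ messages has the exponent of the endpoint bound $e^{nC_\infty}/M$. For their modulo-additive example, a covering argument improves this to exact equality at every larger rate and all large blocklengths. We show how far this improvement extends to *flat* classical-quantum channels. These are channels whose output states on $\mathbb C^d$ share a simple largest eigenvalue, with top eigenvectors that support a resolution of the identity. Their critical rate is $\log d$. Suppose that no two top eigenvectors are orthogonal. We prove that the best code misses the endpoint bound by a relative amount of exact order $d^n/M$, whenever $M/d^n\ge1$ grows at most polynomially. At rate $\log d+r$, the exponent of this deficit is $r(1+o(1))$ as $r\downarrow0$. The converse covers all codes and all collective measurements, in a range where the meta-converse predicts no deficit. For five-phase keying of a qubit, the critical rate is $\log2$, but the threshold for equality is $\frac12\log5$.

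## I. Introduction

Consider $n$ uses of a discrete memoryless channel (DMC) $W$, and let $p_{\rm c}^\star(n,M)$ be the largest average probability of correct decoding with $M$ messages. Above capacity, this probability decays exponentially. Arimoto [1] and Omura [2] bounded the exponent from the two sides, and Dueck and Körner [3] determined it. The steepest of Arimoto's bounds is the *endpoint bound*

$$p_{\rm c}^\star(n,M)\le \frac{e^{nC_\infty}}{M},\qquad C_\infty=\log\sum_y\max_xW(y|x).\tag{1}$$

Joudeh and Tan [4, Theorem 1(a)] proved that (1) has the correct exponent exactly when the rate is at least an explicit threshold $R_\star$, the critical rate above capacity.

Any improvement of this statement must concern the *deficit*

$$\delta(n,M):=1-Me^{-nC_\infty}p_{\rm c}^\star(n,M)\in[0,1],\tag{2}$$

which is nonincreasing in $M$. For the modulo-additive channels of [4, Section IV-A], the deficit disappears quickly. If the group has order $q$ and the noise has $m$ modes, then $R_\star=\log(q/m)$. A uniformly random word is a maximum-likelihood input for a given output sequence with probability $(m/q)^n$. Moreover, $1-\delta$ is at least the fraction of output sequences that have such an input in the code. With $\lambda=Me^{-nR_\star}$, the standard random covering argument (cf. [5]) therefore gives

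$$\delta\le e^{-\lambda},\qquad\text{and}\qquad \delta=0\ \text{ if }\ \lambda>n\log q.\tag{3}$$

For two modes on $\mathbb Z_3$, a construction of Kuang and Wang [6] gives $\delta=0$ already for $\lambda\ge2$; see also [7].

The strong converse exponent is also known for classical-quantum channels $x\mapsto\rho_x$, through the work of Mosonyi and Ogawa [8]. There, (1) holds with $C_\infty=\log\min\{\operatorname{tr}\sigma:\sigma\ge\rho_x\ \forall x\}$, and we define $\delta$ by (2). We ask what becomes of (3).

Let $\mathcal X$ be finite and let the states $\rho_x$ act on $\mathbb C^d$, $d\ge2$. We call the channel *flat* if two conditions hold.

1. Every $\rho_x$ has the same largest eigenvalue $\ell$, with unit eigenvector $\psi_x$. Its other eigenvalues are at most $\theta\ell$, where $\theta<1$.
2. There are weights $w_x\ge0$ with $\sum_xw_x|\psi_x\rangle\langle\psi_x|=I$.

Modulo-additive channels with one mode are flat. So is the orbit of any state with a simple largest eigenvalue under an irreducible representation of a finite group. For a flat channel, $\sigma=\ell I$ is feasible, and every feasible $\sigma$ has $\operatorname{tr}\sigma=\sum_xw_x\langle\psi_x|\sigma|\psi_x\rangle\ge\ell d$. Hence $C_\infty=\log(\ell d)$. The parameter that governs the deficit is

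$$\gamma:=\min_{x,x'}|\langle\psi_x|\psi_{x'}\rangle|^2 .$$

The closest earlier results compare $p_{\rm c}^\star$ with the meta-converse. The two agree within the factor $1-1/e$ for a DMC [9], and within dimension-dependent factors for quantum channels [10], [11]. For a flat channel with $M\ge d^n$, the meta-converse equals (1), so it gives no lower bound on $\delta$ (Remark 1). Upper bounds on $\delta$ are related to measurement compression [12] and to quantum soft covering, whose exponents have been studied for random codebooks [13]. We know of no earlier lower bound of the correct order for optimal codes in this regime.

*Contributions:* We prove the following.

- **(i)** For a flat channel with $\gamma>0$, we bound $\delta$ from both sides (Theorem 1). With $\lambda=M/d^n\ge1$, the bounds give $\delta=\Theta(1/\lambda)$ when $\lambda$ is polynomially bounded, in contrast with (3). They also show that the exponent of $\delta$ leaves the critical rate with slope exactly one (Corollary 1).
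- **(ii)** For flat qubit channels, we obtain a dichotomy: either this law holds, or the deficit is zero for all $M\ge2^n$ (Corollary 2).
- **(iii)** For three- and five-phase keying and for equiangular channels, we determine the threshold rate for equality in (1).

At a fixed rate above $R_\star$, we do not determine the exponent of $\delta$ exactly. Our two bounds agree to first order in $R-R_\star$.

## II. Codes as Approximate Tight Frames

Fix a flat channel, and write $D=d^n$ and $\lambda=M/D$. For $c\in\mathcal X^n$, let $\psi_c$ and $\rho_c$ be the tensor products along $c$, and let $\Psi_c=|\psi_c\rangle\langle\psi_c|$. A code consists of words $c_1,\dots,c_M$, not necessarily distinct, and operators $T_j\ge0$ with $\sum_jT_j=I$. Define

$$t_j:=\operatorname{tr}T_j\Psi_{c_j},\qquad \varepsilon:=1-\frac1D\sum_jt_j,$$

and let $\varepsilon^\star$ be the minimum of $\varepsilon$ over codes. Note that $\varepsilon=0$ exactly when $T_j=t_j\Psi_{c_j}$ for all $j$, so that the weighted code vectors form a tight frame.

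**Lemma 1.** *For all $n$ and $M$,*

$$(1-\theta)\varepsilon^\star\le\delta\le\varepsilon^\star\le\frac1{1+\lambda}.$$

*Proof:* The deficit of a code is $D^{-1}\sum_j\operatorname{tr}T_j(I-\ell^{-n}\rho_{c_j})$. The first two inequalities follow from

$$(1-\theta)(I-\Psi_c)\le I-\ell^{-n}\rho_c\le I-\Psi_c .$$

The third is a standard use of the square-root measurement [14], [15]. Draw all code symbols independently with law $w_x/d$, and let $\Gamma=\frac DM\sum_j\Psi_{c_j}$. Then $\operatorname{tr}\Gamma=D$ and

$$\mathbb E\operatorname{tr}\Gamma^2=\frac{D^2}{M^2}\Big(M+\frac{M(M-1)}D\Big)\le D\Big(1+\frac1\lambda\Big).$$

Fix a codebook that meets this bound. Take $T_j=\frac DM\Gamma^{-1/2}\Psi_{c_j}\Gamma^{-1/2}$, with the inverse taken on the support, and add the projector onto $\ker\Gamma$ to $T_1$. By the Cauchy–Schwarz and Hölder inequalities,

$$1-\varepsilon\ge\frac1M\sum_j\langle\psi_{c_j}|\Gamma^{-1/2}|\psi_{c_j}\rangle^2\ge\Big(\frac{\operatorname{tr}\Gamma^{1/2}}D\Big)^2\ge\frac D{\operatorname{tr}\Gamma^2}\ge\frac\lambda{1+\lambda}.\qquad\blacksquare$$

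**Proposition 1.** *The strong converse exponent of a flat channel equals $R-C_\infty$ if and only if $R\ge\log d$. Thus $R_\star=\log d$.*

*Proof:* For $R\ge\log d$, Lemma 1 gives $1-\delta\ge1/2$.

For $R<\log d$, let $\Pi_c$ project onto the product eigenvectors of $\rho_c$ that have fewer than $k$ factors other than a top eigenvector. Then $\ell^{-n}\rho_c\le\Pi_c+\theta^kI$, so

$$1-\delta\le\frac MD\sum_{i<k}\binom nid^i+\theta^k .$$

With $M=\lceil e^{nR}\rceil$, $k=\lceil\mu n\rceil$ and $\mu>0$ small, both terms decay exponentially. $\blacksquare$

The converse above $R_\star$ will follow the linear programming method of Delsarte [16]. Applied directly to an operator such as $\Gamma$, that method bounds the Hilbert–Schmidt distance to $I$. This is not enough, because a few large eigenvalues can dominate that distance while costing the decoder little. We work instead with the Gram matrix of the *measurement*, which is a projection.

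### A. Inserting local unitaries

We write $\|\cdot\|_p$ for Schatten norms, $\circ$ for the entrywise product, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$.

Fix a code. Split each $T_j$ into rank-one terms $|v_a\rangle\langle v_a|$, and let $c(a)$ be the codeword to which the index $a$ belongs. Let $V$ be the matrix with columns $v_a$, and let $A$ be the matrix with columns $\Psi_{c(a)}v_a$. Put

$$E:=V-A,\qquad P:=V^*V,\qquad\tau:=\|E\|_2 .$$

Each column of $E$ is orthogonal to the corresponding column of $A$. Therefore

$$VV^*=I,\qquad\|P\|_\infty=1,\qquad\operatorname{tr}V^*E=\tau^2=D\varepsilon.\tag{4}$$

For a unitary $U$ on the output space, define

$$\Delta_U:=V^*UV-A^*UA=V^*UE+E^*UV-E^*UE .$$

The first two terms on the right have 2-norm at most $\tau$, and the third has 1-norm at most $\tau^2$. Hence every matrix $Z$ satisfies

$$|\langle Z,\Delta_U\rangle|\le2\tau\|Z\|_2+\tau^2\|Z\|_\infty.\tag{5}$$

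For the rest of this section, assume $\gamma>0$ and fix an integer $1\le k\le n$. Let $\mathcal U_k$ be the set of tensor products of $n$ unitaries on $\mathbb C^d$, at most $2k$ of which differ from the identity. For $U\in\mathcal U_k$, define

$$\alpha_U(c,c'):=\frac{\langle\psi_c|U|\psi_{c'}\rangle}{\langle\psi_c|\psi_{c'}\rangle}.$$

We regard a function of $(c,c')$ as the matrix whose $(a,b)$ entry is its value at $(c(a),c(b))$. The columns of $A$ are multiples of the vectors $\psi_{c(a)}$, so

$$(A^*A)\circ\alpha_U=A^*UA.\tag{6}$$

Entrywise multiplication by $\alpha_U$ is bounded independently of the code. Suppose first that $U$ acts only on coordinate $i$, and let $\Pi_x$ be the diagonal projector onto the indices with $c(a)_i=x$. Then $Z\circ\alpha_U$ is a sum of $|\mathcal X|^2$ terms $\Pi_xZ\Pi_{x'}$, with coefficients of modulus at most $\gamma^{-1/2}$. Iterating over at most $2k$ coordinates gives

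$$\|Z\circ\alpha_U\|_p\le B\|Z\|_p,\qquad B:=\big(|\mathcal X|^2\gamma^{-1/2}\big)^{2k},\tag{7}$$

for $p\in\{2,\infty\}$. The same bound holds for $\overline{\alpha_U}$.

The next estimate is the main step. Its error term is of order $\tau^2$, and it requires no bound on $\|A\|_\infty$.

**Lemma 2.** *For every $U\in\mathcal U_k$,*

$$\Big|\,\|P\circ\alpha_U\|_2^2-D-2\big\langle P\circ|\alpha_U|^2,\Delta_I\big\rangle\Big|\le30B^2\tau^2 .$$

*Proof:* Let $X=P\circ\alpha_U$, $Y=V^*UV$ and $N=X-Y$. By (6) and (7),

$$N=\Delta_I\circ\alpha_U-\Delta_U,\qquad\|N\|_\infty\le B+1\le2B .$$

Set $s:=|\langle N,\Delta_I\circ\alpha_U\rangle|+|\langle N,\Delta_U\rangle|$. Apply (5) to $\langle N\circ\overline{\alpha_U},\Delta_I\rangle$ and to $\langle N,\Delta_U\rangle$. Together with (7), this gives

$$\|N\|_2^2\le s\le4B\tau\|N\|_2+4B^2\tau^2 .$$

It follows that $\|N\|_2\le5B\tau$, and then that $s\le24B^2\tau^2$.

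Next, $\|X\|_2^2-\|Y\|_2^2=\langle X+Y,N\rangle$, and $X+Y=2X-N=2Y+N$. Thus

$$\|X\|_2^2=\|Y\|_2^2+2\langle X,\Delta_I\circ\alpha_U\rangle-2\langle Y,\Delta_U\rangle-\langle N,\Delta_I\circ\alpha_U+\Delta_U\rangle.\tag{8}$$

By (4), $\|Y\|_2^2=D$. The second term equals $2\langle P\circ|\alpha_U|^2,\Delta_I\rangle$, and the last has modulus at most $s$. For the third term, (4) and the unitarity of $U$ give

$$\langle Y,V^*UE\rangle=\langle Y,E^*UV\rangle=\tau^2,\qquad|\langle Y,E^*UE\rangle|\le\tau^2 .$$

Hence $2|\langle Y,\Delta_U\rangle|\le6\tau^2$. Substituting into (8) proves the lemma. $\blacksquare$

### B. A nonnegative kernel

We now combine the functions $|\alpha_U|^2$ so that the terms $D$ in Lemma 2 nearly cancel. The combination is built from a squared Krawtchouk polynomial, as in [17].

**Lemma 3.** *There is a finite real combination $G=\sum_{U\in\mathcal U_k}\nu_U|\alpha_U|^2$ such that*

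$$0\le G\le1,\qquad G(c,c)\ge\Big(\frac\gamma2\Big)^{2k},\qquad\sum_U\nu_U=\binom nk^{-1},\qquad\sum_U|\nu_U|\le4^k .$$

*Proof:* The $d^2$ Weyl unitaries $u$ on $\mathbb C^d$ satisfy $\sum_u uZu^*=d(\operatorname{tr}Z)I$. Hence, on a single coordinate,

$$g(x,x'):=1-\frac1{d\,|\langle\psi_x|\psi_{x'}\rangle|^2}=|\alpha_I(x,x')|^2-\frac1{d^2}\sum_u|\alpha_u(x,x')|^2.\tag{9}$$

The coefficients in (9) sum to zero, and their absolute values sum to at most two. Also, $|\gamma g|\le1$ and $g(x,x)\ge1/2$.

Given $c$ and $c'$, let $\xi_1,\dots,\xi_n\in\{-1,1\}$ be independent with $\mathbb E\xi_i=\gamma g(c_i,c_i')$. Define

$$H:=\binom nk^{-1}\sum_{|S|=k}\prod_{i\in S}\xi_i,\qquad G(c,c'):=\mathbb EH^2 .$$

Then $0\le G\le1$. When $c=c'$, we have $G\ge(\mathbb EH)^2\ge(\gamma/2)^{2k}$. Since $\xi_i^2=1$,

$$G(c,c')=\binom nk^{-2}\sum_{|S|=|S'|=k}\ \prod_{i\in S\triangle S'}\gamma g(c_i,c_i').$$

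Expand each product using (9). It involves at most $2k$ coordinates, so its coefficients have absolute sum at most $4^k$. They sum to zero if $S\ne S'$, and to one if $S=S'$. This gives the last two properties. $\blacksquare$

## III. Main Result

The following theorem shows that the random code of Lemma 1 is nearly optimal just above the critical rate.

**Theorem 1.** *Consider a flat channel with $\gamma>0$, and let*

$$L:=\frac{2^{14}|\mathcal X|^8}{(1-\theta)\gamma^4}.$$

*Let $1\le k\le n$ be an integer, and suppose that $\lambda=M/d^n$ satisfies $1\le\lambda\le\big(n/(Lk)\big)^k$. Then*

$$\frac1{L^k\lambda}\le\delta(n,M)\le\frac1{1+\lambda}.\tag{10}$$

We have not optimized $L$. The useful feature of (10) is that raising $k$ by one costs only a constant factor, while for $k\ll n$ it extends the range of $\lambda$ by a factor of order $n/k$.

*Proof:* The upper bound is in Lemma 1. For the lower bound, fix any code, take $G$ from Lemma 3, and define

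$$J:=\sum_{a,b}|P_{ab}|^2\,G(c(a),c(b))=\sum_U\nu_U\|P\circ\alpha_U\|_2^2 .$$

We bound $J$ from both sides.

*Lower bound on $J$.* Put $g_0=(\gamma/2)^{2k}$. All terms in the first sum are nonnegative, so we may keep only the pairs $(a,b)$ that come from the same message. This gives

$$J\ge g_0\sum_j\operatorname{tr}T_j^2\ge g_0\sum_jt_j^2\ge g_0\,\frac{D^2(1-\varepsilon)^2}M.\tag{11}$$

*Upper bound on $J$.* Summing the estimate of Lemma 2 with weights $\nu_U$ yields

$$J\le D\binom nk^{-1}+2\langle P\circ G,\Delta_I\rangle+30\cdot4^kB^2\tau^2 .$$

Since $0\le G\le1$, we have $\|P\circ G\|_2^2\le J$. Two applications of (7) give $\|P\circ G\|_\infty\le4^kB^2$. By (5),

$$2\langle P\circ G,\Delta_I\rangle\le4\tau\sqrt J+2\cdot4^kB^2\tau^2\le\frac J2+8\tau^2+2\cdot4^kB^2\tau^2 .$$

Rearranging, we obtain

$$J\le2D\binom nk^{-1}+80\cdot4^kB^2\tau^2.\tag{12}$$

*Conclusion.* Combine (11) and (12), use $\tau^2=D\varepsilon$, and divide by $D$:

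$$\frac{g_0(1-\varepsilon)^2}\lambda\le2\binom nk^{-1}+80\cdot4^kB^2\varepsilon.\tag{13}$$

The assumption on $\lambda$ and the inequality $L\ge64/\gamma^2$ give

$$\binom nk\ge\Big(\frac nk\Big)^k\ge L^k\lambda\ge\frac{16\lambda}{g_0}.$$

If $\varepsilon\le1/2$, then (13) implies

$$\varepsilon\ge\frac{g_0}{640\cdot4^kB^2\lambda}=\frac1{640\lambda}\Big(\frac{\gamma^4}{16|\mathcal X|^8}\Big)^k .$$

The same bound holds if $\varepsilon>1/2$, since $\lambda\ge1$. Lemma 1 and $640\cdot16\le2^{14}$ now give (10). $\blacksquare$

**Remark 1.** The meta-converse, in the form of the non-signaling program [10], [11], maximizes $M^{-1}\sum_c\operatorname{tr}\Lambda_c\rho_c$ subject to $\sum_c\Lambda_c=I$ and $0\le\Lambda_c\le M\pi(c)I$, where $\pi$ is a distribution on $\mathcal X^n$. Let $w_c=\prod_iw_{c_i}$. For $M\ge d^n$, the choice $\Lambda_c=w_c\Psi_c$ and $\pi(c)=w_c/d^n$ is feasible and attains (1). Theorem 1 therefore also measures the relative gap between non-signaling and unassisted codes.

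### A. The Deficit Exponent

Let $\underline F(R)$ and $\overline F(R)$ be the lower and upper limits of $-\frac1n\log\delta(n,\lceil e^{nR}\rceil)$ as $n\to\infty$.

**Corollary 1.** *For a flat channel with $\gamma>0$, the following hold.*

*(a) For every fixed $s\ge0$, we have $\delta(n,M)=\Theta(d^n/M)$ as $n\to\infty$, uniformly over $d^n\le M\le n^sd^n$.*

*(b) For $0<r\le(2L)^{-2}$,*

$$r\le\underline F(R_\star+r)\le\overline F(R_\star+r)\le r\Big(1+\frac{2\log L}{\log(1/r)}\Big).$$

*Proof:* For (a), apply Theorem 1 with $k=\lfloor s\rfloor+1$.

For (b), the first inequality follows from Lemma 1. For the last, put $\mu=2r/\log(1/r)$ and $k=\lceil\mu n\rceil$. The assumption on $r$ gives

$$\log\frac1{L\mu}=\log\frac1r+\log\log\frac1r-\log(2L)>\frac12\log\frac1r .$$

Hence $\mu\log(1/(L\mu))>r$, and Theorem 1 applies for all large $n$. It yields $\overline F(R_\star+r)\le r+\mu\log L$. $\blacksquare$

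By (3), a modulo-additive DMC has $\underline F(R)=\infty$ for every $R>R_\star$. Under the assumptions of Corollary 1, the exponent instead tends to zero as $R\downarrow R_\star$, with slope one.

### B. Qubit Channels

Some assumption on orthogonality is necessary in Theorem 1. In dimension two, ours is the exact one.

**Corollary 2.** *For a flat channel with $d=2$, exactly one of the following holds.*

*(a) Two of the vectors $\psi_x$ are orthogonal, and $\delta(n,M)=0$ for all $M\ge2^n$.*

*(b) No two of them are orthogonal, and the conclusions of Theorem 1 and Corollary 1 hold.*

*Proof:* Two orthogonal vectors form a basis of $\mathbb C^2$. Their $2^n$ tensor products form an orthonormal basis, which gives a code with $\varepsilon=0$. If there is no such pair, then $\gamma>0$. $\blacksquare$

## IV. Examples

### A. Phase keying of a qubit

Let $\mathcal X=\mathbb Z_q$ with $q\ge2$, let $\zeta=e^{2\pi i/q}$, and let

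$$\psi_x=\frac{|0\rangle+\zeta^x|1\rangle}{\sqrt2},\qquad\rho_x=\kappa\Psi_x+(1-\kappa)\frac I2,\qquad0<\kappa\le1 .$$

This channel is flat, with $w_x=2/q$ and $\theta=(1-\kappa)/(1+\kappa)$. We have $C_\infty=\log(1+\kappa)$ and $R_\star=\log2$.

For even $q$, case (a) of Corollary 2 applies. For odd $q$, we have $\gamma=\sin^2(\pi/(2q))>0$, and case (b) applies. The strong converse exponent above $R_\star$ is the same in both cases, but the deficit depends on the parity of $q$.

We next locate the rate at which the deficit ends.

**Proposition 2.** *Let $q$ be odd and $\vartheta:=1+\sec(\pi/q)$. For $M\le\vartheta^n$,*

$$\delta(n,M)\ge\frac{1-\theta}{16}\Big(\frac1M-\frac1{\vartheta^n}\Big)^2.\tag{14}$$

*Moreover, $\delta(n,\vartheta^n)=0$ if $q=3$, where $\vartheta=3$. The same holds for even $n$ if $q=5$, where $\vartheta=\sqrt5$.*

*Proof:* Put $\beta=\cos(\pi/q)$ and $X_x=(2\Psi_x-(1-\beta)I)/(1+\beta)$. Then $\|X_x\|_\infty=1$ and $\operatorname{tr}X_x=2/\vartheta$. Since $q$ is odd,

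$$\operatorname{tr}X_x\Psi_{x'}=\frac{\beta+\cos(2\pi(x-x')/q)}{1+\beta}\ge0,$$

and this quantity equals one when $x=x'$.

Fix a code, choose $j$ with $t_j\ge D(1-\varepsilon)/M$, and let $X$ be the tensor product of the $X_x$ along $c_j$. We have $AA^*=\sum_it_i\Psi_{c_i}$, so $\operatorname{tr}XAA^*\ge t_j$. By (4),

$$\|I-AA^*\|_1=\|VE^*+EV^*-EE^*\|_1\le2D\sqrt\varepsilon+D\varepsilon .$$

Since $\operatorname{tr}X=D\vartheta^{-n}$, it follows that

$$\frac{1-\varepsilon}M\le\vartheta^{-n}+2\sqrt\varepsilon+\varepsilon .$$

Thus $1/M-\vartheta^{-n}\le4\sqrt\varepsilon$, and Lemma 1 gives (14).

For $q=3$, use all $3^n$ words. For $q=5$, use the words $(x,2x)$, $x\in\mathbb Z_5$, on each pair of coordinates. The residues $z_1+2z_2$ with $z_1,z_2\in\{0,1\}$ are distinct modulo five. Orthogonality of characters therefore gives

$$\sum_{x\in\mathbb Z_5}\Psi_x\otimes\Psi_{2x}=\tfrac54I .$$

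Tensor powers of this identity give $\varepsilon=0$ with $5^{n/2}$ messages. $\blacksquare$

The five words are Shannon's pentagon code [18]. A five-outcome measurement made of two-qubit product states also appears in [19]. The test operator $X$ is modeled on Lovász's bound [20], and $q/\vartheta$ is the Lovász number of the $q$-cycle.

The channel with $q=5$ thus has three regimes.

- For $R<\log2$, the endpoint bound has the wrong exponent.
- For $\log2<R<\frac12\log5$, it has the correct exponent, but $R-\log2\le\underline F(R)\le\overline F(R)\le2R$.
- For $R>\frac12\log5$, it holds with equality for all large $n$. For odd $n$, use all five inputs on the last coordinate.

The last regime shows that the law $\delta\approx1/\lambda$ cannot hold at all rates.

No DMC has the threshold $\frac12\log5$. For a DMC, $\delta=0$ means that the maximum-likelihood sets of the codewords cover all reachable outputs. The threshold for this is the logarithm of a fractional covering number [21], and such a number is rational.

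### B. Equiangular channels

Suppose that a flat channel has $w_x>0$ for all $x$, and $|\langle\psi_x|\psi_{x'}\rangle|^2=\gamma\in(0,1)$ for all $x\ne x'$. Theorem 1 applies.

The Gram matrix of the projectors $\Psi_x$ has ones on the diagonal and $\gamma$ elsewhere, so it is invertible. Hence the $\Psi_c$ are linearly independent, and $I=\sum_cw_c\Psi_c$ is the only expansion of the identity in them. It follows that

$$\delta(n,M)=0\iff M\ge|\mathcal X|^n .$$

For the four tetrahedral states of a qubit, equality in (1) therefore requires twice the critical rate.

## V. Concluding Remarks

Above the critical rate of [4], the endpoint bound is exact for modulo-additive DMCs at all large blocklengths. For flat classical-quantum channels with no orthogonal top eigenvectors, this improvement is impossible on an interval above $R_\star$. Theorem 1 determines the loss up to a constant factor when $M/d^n\ge1$ is polynomially bounded, and its exponent to first order at $R_\star$.

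Several questions remain open. We do not know whether $\overline F(R)=R-R_\star$ holds on an interval, or what the best constant in Corollary 1(a) is. For $d\ge3$, our results leave open the channels that have orthogonal top eigenvectors but no orthonormal basis among them. For odd $q\ge7$, Proposition 2 gives only a lower bound on the threshold for equality.

## References

[1] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, no. 3, pp. 357–359, 1973.

[2] J. K. Omura, "A lower bounding method for channel and source coding probabilities," *Inf. Control*, vol. 27, no. 2, pp. 148–177, 1975.

[3] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 25, no. 1, pp. 82–85, 1979.

[4] H. Joudeh and V. Y. F. Tan, "On the tightness of Omura's strong converse exponent and critical rates above capacity," arXiv:2610.05791, 2026.

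[5] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, pp. 383–390, 1975.

[6] P. Kuang and Y. Wang, "Covering the ternary cube by binary subcubes," arXiv:2608.13252, 2026.

[7] D. Barnes and S. Jaffe, "Cubes in the torus," arXiv:2608.16883, 2026.

[8] M. Mosonyi and T. Ogawa, "Strong converse exponent for classical-quantum channel coding," *Commun. Math. Phys.*, vol. 355, no. 1, pp. 373–426, 2017.

[9] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, pp. 1038–1045, 2018.

[10] O. Fawzi, J. Seif, and D. Szilágyi, "Approximation algorithms for classical-quantum channel coding," in *Proc. IEEE Int. Symp. Inf. Theory*, 2019.

[11] A. Oufkir and M. Berta, "Quantum channel coding: Approximation algorithms and strong converse exponents," arXiv:2410.21124, 2024.

[12] A. Winter and S. Massar, "Compression of quantum measurement operations," *Phys. Rev. A*, vol. 64, 012311, 2001.

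[13] H.-C. Cheng and L. Gao, "Error exponent and strong converse for quantum soft covering," arXiv:2202.10995, 2022.

[14] P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, and W. K. Wootters, "Classical information capacity of a quantum channel," *Phys. Rev. A*, vol. 54, pp. 1869–1876, 1996.

[15] A. Montanaro, "On the distinguishability of random quantum states," *Commun. Math. Phys.*, vol. 273, pp. 619–636, 2007.

[16] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

[17] R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, no. 2, pp. 157–166, 1977.

[18] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, no. 3, pp. 8–19, 1956.

[19] A. Wei, G. Cobucci, and A. Tavakoli, "Non-projective Bell state measurements," arXiv:2405.03872, 2024.

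[20] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, no. 1, pp. 1–7, 1979.

[21] R. J. McEliece and E. C. Posner, "Hide and seek, data storage, and entropy," *Ann. Math. Statist.*, vol. 42, no. 5, pp. 1706–1716, 1971.
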